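\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\title{The optimal error in low-dose Poisson and Bernoulli phase retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately an object can be reconstructed from Poisson or Bernoulli particle counts of phaseless Gaussian measurements. In the low-dose limit, we find the exact optimal error for every number of particles per unknown. It is attained in polynomial time by refining the spectral estimator, and it is nontrivial precisely above one quarter of a particle per unknown. For arbitrary doses, including those that saturate a binary detector, we prove non-asymptotic guarantees with the optimal order of sampling complexity and the optimal leading constant in the error.
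\end{abstract}

\noindent\textbf{Keywords:} phase retrieval, low-dose imaging, spectral method, approximate message passing, minimax error

\section{Introduction}

A biological sample imaged with electrons or X-rays is gradually destroyed by the particles that carry information about it \cite{glaeser}. The experimenter therefore has a limited budget of particles, and most detector pixels record none. As the phase of the wave is lost as well, the sample has to be reconstructed from sparse phaseless counts. Every constant factor lost in the reconstruction is paid for in radiation damage, so one would like to know the best achievable accuracy exactly.

We work in the setting of Dirksen, Krahmer, R\"omer and Salanevich \cite{DKRS}. The object is $x\in\R^n$, the dose $\alpha=\|x\|_2^2>0$ is known, and $a_1,\dots,a_m$ are independent standard Gaussian vectors. Given these vectors, a counting detector returns independent observations
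\begin{equation}\label{P}
y_i\sim\textit{Poisson}\bigl(\ip{a_i}{x}^2\bigr).\tag{P}
\end{equation}
A detector that only registers whether some particle has arrived returns
\begin{equation}\label{B}
y_i\sim\textit{Bernoulli}\bigl(1-\exp(-\ip{a_i}{x}^2)\bigr).\tag{B}
\end{equation}
The relative error of an estimate $z$ is $\dist(z,x)^2/\alpha$, where $\dist(z,x)=\min_\pm\|z\pm x\|_2$. For the spectral method, \cite[Theorem 5]{DKRS} bounds it in the two models by constant multiples of
\begin{equation}\label{eq:old}
\Bigl(1+\frac1\alpha\Bigr)\log(m)\sqrt{\frac{n\log n}{m}}
\qquad\text{and}\qquad
\frac{(1+2\alpha)^{3/2}}{\alpha}\sqrt{\frac{n\log n}{m}}.
\end{equation}

Poisson data at high dose had been treated by Chen and Cand\`es \cite{CC}. The strongest subsequent guarantee in the literature is, to our knowledge, that of Huang, Li and Needell \cite{HLN}. For complex sub-Gaussian measurements, their Huber-type estimators achieve $\dist^2\le C\min\{\alpha,n/m\}$ when $m\ge Cn$, and they prove that this order is minimax for complex Gaussian measurements. If the number of particles is proportional to $n$, this only says that the optimal relative error is of constant order. Their results do not address \eqref{B}.

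Our main result, Theorem~\ref{thm:low}, identifies the optimal error at every such budget. Let $n\to\infty$ and $\alpha\to0$ at arbitrary rates, with $m\alpha/n\to\kappa$ particles per unknown. In both models, the best relative error of an estimate of norm $\sqrt\alpha$ tends to
\begin{equation}\label{eq:curve}
2-2\sqrt{Q(\kappa)},\qquad Q(\kappa)=\frac{\gamma(\kappa)}{1+\gamma(\kappa)}.
\end{equation}
Here $\gamma(\kappa)=0$ for $\kappa\le1/4$. For $\kappa>1/4$, it is the unique positive solution of
\begin{equation}\label{eq:fixed}
\Psi(\gamma):=\E\Bigl[\frac{G^2}{1+\gamma G^2}\Bigr]=\frac1{4\kappa},\qquad G\sim\mathcal N(0,1).
\end{equation}
A polynomial-time iteration attains \eqref{eq:curve} to any prescribed accuracy. The spectral estimator from which it starts is strictly suboptimal for every $\kappa>1/4$.

Theorem~\ref{thm:all} complements this by a non-asymptotic statement for all doses. It replaces \eqref{eq:old} by
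\begin{equation}\label{eq:new}
(1+\delta)\frac{n}{4\alpha m}
\qquad\text{and}\qquad
(1+\delta)\frac{n}{4\alpha^2m\sum_{k\ge1}(1+2k\alpha)^{-3/2}},
\end{equation}
as soon as $m\ge C_\delta\, n(1/\alpha+1)$ and $m\ge C_\delta\, n(1/\alpha+\sqrt\alpha)$, respectively. No estimator achieves \eqref{eq:new} with $1-\delta$ in place of $1+\delta$, and both sampling complexities are of optimal order. As in \cite{DKRS}, all our results concern real Gaussian measurements.

Section~\ref{sec:form} describes the estimators and their origins. Section~\ref{sec:rec} contains the guarantees and the matching lower bounds.

\section{Problem formulation}\label{sec:form}

Write $x=\sqrt\alpha\,u$ and put
\[
q=\P(y_i=0)=(1+2\alpha)^{-1/2},\qquad \theta=1-q^2=\frac{2\alpha}{1+2\alpha}.
\]
Given $s=\ip{a}{x}$, an observation has mean $\mu(s)=s^2$ in \eqref{P} and $\mu(s)=1-e^{-s^2}$ in \eqref{B}. In both models, the derivative of the log-likelihood with respect to $s$ is $\ell(y,s)=2s(y-\mu(s))/\mu(s)$, and $\E[\ell^2\mid s]=2s\mu'(s)/\mu(s)\in[0,4]$. The Fisher information $\I=\E\ell^2$ equals $4$ in \eqref{P}. In \eqref{B}, it equals
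\[
\I=\E\frac{4s^2}{e^{s^2}-1}=4\alpha\sum_{k\ge1}(1+2k\alpha)^{-3/2}=2\theta q\Lambda,
\qquad \Lambda:=\sum_{j\ge0}(1+j\theta)^{-3/2}.
\]
Comparison with an integral gives $2/\theta\le\Lambda\le3/\theta$, so that $4q\le\I\le6q$ in \eqref{B}. The relevant sample size is
\begin{equation}\label{eq:mstar}
m_*:=\frac{2n}{\theta\I}.
\end{equation}
It equals $n/2+n/(4\alpha)$ in \eqref{P} and is of order $n(1/\alpha+\sqrt\alpha)$ in \eqref{B}.

Both of our estimators begin with a \emph{spectral step}. It selects $N$ of the vectors $a_i$, collects them as the rows of a matrix $\bar A$, and returns an eigenvector of $\bar A^\T\bar A$ of norm $\sqrt\alpha$.
\begin{itemize}
\item If $\alpha\le1$, select the indices with $y_i\ge1$ and use the largest eigenvalue. In \eqref{B}, this is the estimator of \cite{DKRS}, which goes back to \cite{NJS,CLS}.
\item If $\alpha>1$ in \eqref{B}, select the indices with $y_i=0$ and use the smallest eigenvalue. This is a version of the null vector method of \cite{CFL}.
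\item If $\alpha>1$ in \eqref{P}, keep each particle independently with probability $1/\alpha$. The result follows \eqref{P} with object $u$ and dose $1$, and we apply the first rule to it.
\end{itemize}

The first estimator is designed for all doses. Fix $\eta\in(0,1/4)$ and set
\[
\tau^2=\eta^2\theta,\qquad w(h)=\frac{2h}{\mu(h)+\tau^2},\qquad f(y,h)=w(h)(y-\mu(h)),\qquad J=\E[w(s)\mu'(s)],
\]
where $s\sim\mathcal N(0,\alpha)$. Thus $f$ is a regularization of $\ell$, which is singular at $s=0$. For $\|z\|_2^2=\alpha$, let $P$ be the orthogonal projection onto $z^\perp$. The \emph{scoring step} maps $z$ to
\begin{equation}\label{eq:score}
z^+=\sqrt\alpha\,\frac{\tilde z}{\|\tilde z\|_2},\qquad
\tilde z=z+\frac1{mJ}\sum_{i=1}^m f(y_i,\ip{a_i}{z})Pa_i.
\end{equation}
It is a form of Le Cam's one-step estimator \cite[Section 5.7]{vdV}. At very high Poisson doses we also use the \emph{amplitude step} of the reshaped Wirtinger flow \cite{ZZLC}, with $\sign(0)=1$:
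\begin{equation}\label{eq:ampl}
z\mapsto z+\frac1m\sum_{i=1}^m\bigl(\sqrt{y_i}\,\sign\ip{a_i}{z}-\ip{a_i}{z}\bigr)a_i.
\end{equation}
To define $\hat x$, split the data into three batches of sizes $m_0=\lfloor\eta m\rfloor$, $m_0$ and $m-2m_0$. In each step, $m$ is read as the size of the batch used. Apply the spectral step to the first batch. In \eqref{P} with $\alpha>m_0/n$, follow it by $\lceil\log_2\alpha\rceil$ amplitude steps on the same batch and rescale to norm $\sqrt\alpha$. Then perform one scoring step with each of the other two batches.

The second estimator is designed for low doses and a budget $\kappa>1/4$, where splitting the data would be wasteful. Define
\[
\gamma_0=\frac{4\kappa-1}{3},\qquad \gamma_{t+1}=4\kappa\gamma_t\Psi(\gamma_t),\qquad Q_t=Q_t(\kappa)=\frac{\gamma_t}{1+\gamma_t},
\]
\[
g_t(h)=\sqrt{\frac{1-Q_{t+1}}{\kappa(1-Q_t)\Psi(\gamma_t)}}\;\frac{h}{1+\gamma_th^2},\qquad
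c_t=\kappa\,\E\bigl[(Q_tG^2+1-Q_t)g_t'(G)\bigr].
\]
Let $v^0$ be the unit eigenvector from the spectral step, put $b^{-1}=\bar Av^0/(1+2\kappa)$, and iterate
\begin{equation}\label{eq:amp}
b^t=g_t(\bar Av^t-b^{t-1}),\qquad v^{t+1}=\frac1n\bar A^\T b^t-c_tv^t,
\end{equation}
where $g_t$ acts entrywise. The estimate is $x^t=\sqrt\alpha\,v^t/\|v^t\|_2$, or $\sqrt\alpha\,e_1$ if $v^t=0$.

The iteration \eqref{eq:amp} is an approximate message passing algorithm in the spirit of \cite{Rangan}. For a fixed noise model and $m$ proportional to $n$, precise asymptotics are known for spectral methods \cite{LL,MM,LAL}, for message passing with spectral initialization \cite{MV}, and for the Bayes estimator \cite{BKMMZ}. In that theory, message passing need not reach the Bayes error. Equation \eqref{eq:fixed} is the formal low-dose limit of the fixed point equation in \cite{BKMMZ}; see also \cite{RV} for related non-rigorous predictions. Here the noise model changes with $n$ and $m/n\to\infty$, so those theorems do not apply. We prove optimality directly.

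\section{Recovery guarantees}\label{sec:rec}

Throughout, $n\ge2$, $\varphi$ is the standard normal density, and $\|\cdot\|$ is the operator norm. Constants $C,c>0$ may change between occurrences and never depend on $n$, $m$, $\alpha$ or $u$. Estimators may be randomized and may depend on $\alpha$.

We use three standard facts. For an $N\times d$ standard Gaussian matrix $W$, with probability at least $1-2e^{-t^2/2}$, all unit vectors $v$ satisfy
\begin{equation}\label{eq:gauss}
\sqrt N-\sqrt d-t\le\|Wv\|_2\le\sqrt N+\sqrt d+t;
\end{equation}
see \cite[Corollary 5.35]{Ver}. For i.i.d.\ variables $X_i$ and $p\ge2$, Rosenthal's inequality \cite{Ros} gives
\begin{equation}\label{eq:ros}
\E\Bigl|\sum_{i=1}^m(X_i-\E X_i)\Bigr|^p\le C_p\bigl((m\E X_1^2)^{p/2}+m\E|X_1|^p\bigr).
\end{equation}
For $1\le p\le2$, this holds without the first term on the right \cite{vBE}. Finally, in \eqref{P},
\begin{equation}\label{eq:poi}
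\E\bigl[|y-s^2|^p\mid s\bigr]\le C_p(s^2+|s|^p),\qquad p\ge2.
\end{equation}
In particular, each conditional moment of $\Xi:=|y-s^2|/(1+|s|)$ is bounded uniformly in $s$.

We begin with the spectral step. Conditioning on the selected indices turns it into a problem about a sample covariance matrix, which avoids logarithmic factors.

\begin{lemma}\label{l:spec}
There are absolute constants $C,c$ such that, for $m\ge Cm_*$, the output $z$ of the spectral step satisfies, with probability at least $1-Ce^{-cn}$,
\[
1-\frac{\ip zx^2}{\alpha^2}\le
\begin{cases}
Cn/m&\text{in \eqref{P} with }\alpha>1,\\
Cn/(m\alpha\I)&\text{otherwise.}
\end{cases}
\]
\end{lemma}

\begin{proof}
The first case follows from the case $\alpha=1$. In the other cases, choose coordinates with $u=e_1$ and condition on the selected indices. Then $\bar A=[S,W]$, where $S\in\R^N$ has i.i.d.\ entries and $W$ is an independent $N\times(n-1)$ standard Gaussian matrix. A unit eigenvector $(v_1,v')$ of $\bar A^\T\bar A$ with eigenvalue $\lambda$ satisfies $(\lambda I_{n-1}-W^\T W)v'=v_1W^\T S$. Hence
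\begin{equation}\label{eq:eig}
\|v'\|_2\le\frac{\|W^\T S\|_2}{\min_j|\lambda-\lambda_j(W^\T W)|}.
\end{equation}
Moreover, $\|S\|_2^2$ lies between the extreme eigenvalues of $\bar A^\T\bar A$.

Each event used below has probability at least $1-Ce^{-cn}$. By Chernoff's bound, $N\ge m(1-q)/2\ge m\alpha/6$ if $\alpha\le1$, and $N\ge mq/2$ if $\alpha>1$. Thus $N/n$ is large, and \eqref{eq:gauss} places the spectrum of $W^\T W$ in $[0.9N,1.1N]$. By Gaussian concentration, $\|W^\T S\|_2\le2\sqrt n\,\|S\|_2$.

If $\alpha\le1$, the entries of $S$ have density
\begin{equation}\label{eq:dens}
\frac{1-e^{-\alpha t^2}}{1-q}\varphi(t)\le3t^2\varphi(t)
\end{equation}
and second moment $(1-q^3)/(1-q)\in[1.9,3]$. Bernstein's inequality gives $1.5N\le\|S\|_2^2\le4N$. So \eqref{eq:eig} yields $\|v'\|_2^2\le100n/N\le Cn/(m\alpha)$, and we recall that $\I\le4$.

If $\alpha>1$, the entries of $S$ are $\mathcal N(0,q^2)$, so $\|S\|_2^2\le2q^2N\le2N/3$. Now \eqref{eq:eig} yields $\|v'\|_2^2\le Cq^2n/N\le Cqn/m$. This suffices because $q\alpha\I\le6\alpha q^2\le3$.
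\end{proof}

In the first case of Lemma~\ref{l:spec}, the bound on $\dist(z,x)$ grows with the dose. The amplitude steps reduce it to a constant. The contraction argument follows \cite{ZZLC}.

\begin{lemma}\label{l:ampl}
There are absolute constants $c_1,C$ with the following property. In \eqref{P}, let $m\ge Cn$, $\alpha\ge C$ and $\beta\ge1$. With probability at least $1-C_\beta n^{-\beta}$, every $z$ with $\dist(z,x)\le c_1\sqrt\alpha$ is mapped by $\lceil\log_2\alpha\rceil$ steps \eqref{eq:ampl} to a vector $z'$ with $\dist(z',x)\le9$.
\end{lemma}

\begin{proof}
Let $A$ have rows $a_i^\T$, and put $s_i=\ip{a_i}x$ and $\xi_i=\sqrt{y_i}-|s_i|$. From $|\xi_i|=|y_i-s_i^2|/(\sqrt{y_i}+|s_i|)$ we get $\E\xi_i^2\le1$. Treating $y_i=0$ separately, we also get $|\xi_i|\le1+\Xi_i$. By \eqref{eq:ros}, $\|\xi\|_2\le2\sqrt m$ with probability at least $1-C_\beta m^{-\beta}$.

Let $\nu>0$ be a small absolute constant, and let $A_\Omega$ consist of the rows indexed by $\Omega$. With probability at least $1-Ce^{-cm}$,
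\[
\|A^\T A/m-I_n\|\le\tfrac14,\qquad \#\{i:|s_i|\le\nu\sqrt\alpha\}\le2\nu m,\qquad
\max_{|\Omega|\le3\nu m}\|A_\Omega\|\le\frac{\sqrt m}{16}.
\]
The first two bounds follow from \eqref{eq:gauss} and Hoeffding's inequality. The third follows from \eqref{eq:gauss} with $t=\sqrt m/32$ and a union bound over at most $(e/(3\nu))^{3\nu m}$ sets.

Set $c_1=\nu^{3/2}/2$. The events above are unchanged by $x\mapsto-x$, so we may assume that $h=z-x$ satisfies $\|h\|_2\le c_1\sqrt\alpha$. The signs of $\ip{a_i}z$ and $s_i$ agree outside $\Omega=\{i:|s_i|\le|\ip{a_i}h|\}$, and
\[
|\Omega|\le2\nu m+\|Ah\|_2^2/(\nu^2\alpha)\le3\nu m.
\]
The numbers $r_i=\sqrt{y_i}\sign\ip{a_i}z-s_i$ satisfy $|r_i|\le|\xi_i|+2|\ip{a_i}h|\mathbf 1_{i\in\Omega}$. After one step, the error is $(I_n-A^\T A/m)h+A^\T r/m$. Its norm is at most
\[
\frac{\|h\|_2}4+\frac2{\sqrt m}\Bigl(2\sqrt m+\frac{\sqrt m}8\|h\|_2\Bigr)=\frac{\|h\|_2}2+4.
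\]
If $c_1\sqrt\alpha\ge8$, this bound can be iterated. The final error is at most $8+c_1/\sqrt\alpha\le9$.
\end{proof}

Next we show that a scoring step reaches the Fisher information bound uniformly in the dose.

\begin{lemma}\label{l:score}
There is an absolute constant $C_0$ with the following property. Let $\eta\le1/(2C_0)$, $K,\beta\ge1$ and $m\ge m_*$. Fix $z$ with $\|z\|_2^2=\alpha$, and suppose that
\[
\rho:=\ip zx/\alpha\ge1/2,\qquad \varepsilon^2:=(1+\alpha)(1-\rho^2)\le K.
\]
Then, for some $C=C(\eta,K,\beta)$, with probability at least $1-Cn^{-\beta}$,
\[
\|z^+-x\|_2\le\frac{1+C\varepsilon+Cn^{-1/4}}{1-C_0\eta}\sqrt{\frac n{m\I}}+\Delta\sqrt{\alpha(1-\rho^2)}.
\]
Here $\Delta\le C\varepsilon$ in both models, and $\Delta\le2(1-\rho^2)$ in \eqref{P}.
\end{lemma}

\begin{proof}
Both $\tilde z$ and $x/\rho=z+Px/\rho$ have norm at least $\sqrt\alpha$. Projection onto a ball is $1$-Lipschitz, so $\|z^+-x\|_2\le\|\tilde z-x/\rho\|_2$. We bound the mean and the fluctuation of $\tilde z-x/\rho$.

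First consider $J$. In \eqref{B}, we have $\mu(s)\ge s^2/(1+s^2)$, and $(1+s^2)s\mu'(s)/\mu(s)$ is bounded. Therefore, in both models and with absolute constants,
\begin{equation}\label{eq:J}
\I-J=\E\Bigl[\frac{2s\mu'(s)}{\mu(s)}\,\frac{\tau^2}{\mu(s)+\tau^2}\Bigr]
\le C\,\E\frac{\tau^2}{s^2+\tau^2}\le\frac{C\tau}{\sqrt\alpha}\le C_0\eta\I.
\end{equation}
The last step uses $\tau=\eta q\sqrt{2\alpha}$ and $\I\ge4q$.

Now we estimate moments. Let $\Pi$ be a two-dimensional subspace containing $x$ and $z$. For one observation $(a,y)$, put $s=\ip ax$ and $h=\ip az$, and let $R-1$ be the norm of the projection of $a$ onto $\Pi$. Then $|s|,|h|\le\sqrt\alpha R$ and $|s-h|\le\varepsilon\sqrt{2\theta}R$. Let $F$ be the supremum of $|f(y,t)|+\sqrt\theta\,|\partial_tf(y,t)|$ over all $t$ between $s$ and $h$. We claim that
\begin{equation}\label{eq:F}
\E(FR)^p\le C(p,\eta,K)\,\I\,\theta^{1-p/2},\qquad p\ge2.
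\end{equation}
Since $0\le t\mu'(t)\le2\mu(t)$, we have $|w'|\le2/(\mu+\tau^2)$ and
\begin{equation}\label{eq:fb}
|f(y,t)|\le2|t|(1+y/\tau^2),\qquad|\partial_tf(y,t)|\le6+2y/\tau^2.
\end{equation}
If $\alpha\le1$, this gives $F\le CR(\sqrt\alpha+y/\sqrt\alpha)$. Together with $\E[y^p\mid a]\le C\alpha R^{2p}$, it proves \eqref{eq:F}.

If $\alpha>1$, then $\theta\ge2/3$, and the numbers $1+|s|$ and $1+|t|$ differ by a factor of at most $CR$. In \eqref{P}, we have $|w(t)|+|w'(t)|\le C/(1+|t|)$. This gives $F\le CR^2(1+\Xi)$ and hence \eqref{eq:F}. In \eqref{B}, \eqref{eq:fb} gives $F\le CR(1+|s|)$ when $y=0$, which has conditional probability $e^{-s^2}$. When $y=1$, the formula $f(1,t)=w(t)e^{-t^2}$ gives $F\le CR/(1+|s|)$. Thus
\[
\E(FR)^p\le C\,\E\frac{R^{2p}}{1+s^2}\le\frac C{\sqrt\alpha}\le C\I,
\]
because $(1+|t|)^{2p}\varphi(t)$ is bounded. This proves \eqref{eq:F}. As $|f(y,s)|\le|\ell(y,s)|$ and $|f(y,h)-f(y,s)|\le\sqrt2\,\varepsilon FR$, we also obtain
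\begin{equation}\label{eq:var}
\E f(y,h)^2\le(1+C\varepsilon)^2\I.
\end{equation}

For the mean, Gaussian integration by parts conditionally on $h$ gives $\E[f(y,h)Pa]=J_\rho Px$, where $J_\rho=\E[w(h)\mu'(s)]$. Hence
\[
\|\E\tilde z-x/\rho\|_2=\Delta\sqrt{\alpha(1-\rho^2)},\qquad\Delta:=|J_\rho/J-1/\rho|.
\]
In \eqref{P}, $J_\rho=\rho J$, so $\Delta\le2(1-\rho^2)\le C\varepsilon$. In \eqref{B},
\[
|J_\rho-J|\le\frac{C\varepsilon}{\sqrt\theta}\,\E\bigl[R|s|e^{-s^2}\bigr]
\le\frac{C\varepsilon}{\sqrt\theta}\min\{\alpha^{1/2},\alpha^{-1/2}\}\le C\varepsilon\I,
\]
and again $\Delta\le C\varepsilon$.

For the fluctuation, write $f_i=f(y_i,\ip{a_i}z)$, and let $e$ be a unit vector in $\Pi\cap z^\perp$. The component of $mJ(\tilde z-\E\tilde z)$ along $e$ is $U=\sum_i(f_i\ip{a_i}e-\E[f_i\ip{a_i}e])$. The remaining component lies in $\Pi^\perp$. Given the $f_i$, it is centered Gaussian with covariance $(\sum_if_i^2)I_{n-2}$. Since $m\I\theta\ge2n$, \eqref{eq:ros} and \eqref{eq:F} imply
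\[
\E|U|^p\le C(m\I)^{p/2},\qquad \E\Bigl|\sum_i(f_i^2-\E f_i^2)\Bigr|^p\le C(m\I)^pn^{-p/2}.
\]
Take $p=4\beta$. By Markov's inequality, \eqref{eq:var} and Gaussian concentration, with probability at least $1-Cn^{-\beta}$,
\[
mJ\|\tilde z-\E\tilde z\|_2\le\sqrt{m\I}\Bigl(n^{1/4}+\sqrt{(1+C\varepsilon)^2+n^{-1/4}}\,(\sqrt n+n^{1/4})\Bigr).
\]
Dividing by $mJ$ and using \eqref{eq:J} finishes the proof.
\end{proof}

We turn to lower bounds. The first localizes the integration by parts behind the van Trees inequality \cite{GL}, so that the conclusion holds with high probability.

\begin{lemma}\label{l:vt}
Let $u$ be uniform on $\mathbb S^{n-1}$ and $\delta\in(0,1)$. If $m\ge C_\delta m_*$, then every estimator $z$ satisfies
\[
\P\Bigl(\dist(z,x)^2\le(1-\delta)\frac n{m\I}\Bigr)\le C_\delta n^{-1/5}.
\]
\end{lemma}

\begin{proof}
We may assume that $n$ is large. The spherical gradient of the log-likelihood with respect to $u$ is $\Gamma=\sqrt\alpha\sum_i\ell_i\,(a_i-\ip{a_i}uu)$, where $\ell_i=\ell(y_i,\ip{a_i}x)$. We first show that $\|\Gamma\|_2$ concentrates at $L=\sqrt{nm\alpha\I}$. We can write $\|\Gamma\|_2^2/L^2=XY$, where $X=\sum_i\ell_i^2/(m\I)$ and $Y\sim\chi^2_{n-1}/n$ are independent.

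In \eqref{P}, \eqref{eq:poi} gives $\E[|\ell|^{5/2}\mid s]\le C(1+|s|^{-1/2})$. In \eqref{B},
\[
\E[|\ell|^{5/2}\mid s]=|2s|^{5/2}e^{-s^2}\bigl(1+(e^{s^2}-1)^{-3/2}\bigr)\le C|s|^{-1/2}e^{-s^2/2}.
\]
Integrating over $s$ yields $\E|\ell|^{5/2}\le C\I\theta^{-1/4}$ in both models. By \eqref{eq:ros} with $p=5/4$, we get $\E|X-1|\le C(m\I\theta)^{-1/5}\le Cn^{-1/5}$. Therefore
\begin{equation}\label{eq:conc}
\E\bigl|\|\Gamma\|_2/L-1\bigr|\le\E|XY-1|\le Cn^{-1/5}.
\end{equation}

Let $v$ be the direction of $z$, with $v=e_1$ if $z=0$. Put $t=\ip uv$ and $r=n/(m\alpha\I)\le m_*/m$, and note that $\dist(z,x)^2\ge\alpha(1-t^2)$. Choose a smooth $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1-\delta]$ and vanishes on $[1-\delta/2,\infty)$. It suffices to bound $p_0=\E\psi((1-t^2)/r)$.

Set $\chi(t)=t\,\psi((1-t^2)/r)$. For fixed data, the tangent field $u\mapsto\chi(t)(v-tu)$ has divergence $\chi'(t)(1-t^2)-(n-1)t\chi(t)$. The likelihood is smooth and nonnegative in $u$, so its gradient vanishes at its zeros. Integrating by parts on the sphere, and then over the data, gives
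\[
(n-1)\E[t\chi(t)]=\E[\chi'(t)(1-t^2)]+\E[\chi(t)\ip{v-tu}\Gamma].
\]
We have $|\chi'(t)|(1-t^2)\le C_\delta$. Wherever $\chi(t)\neq0$, we have $\|v-tu\|_2^2=1-t^2\le(1-\delta/2)r$. Since $\sqrt rL=n$, \eqref{eq:conc} yields
\[
(n-1)(1-r)p_0\le C_\delta+n\sqrt{1-\delta/2}\,\bigl(p_0+Cn^{-1/5}\bigr).
\]
The claim follows once $1/n+r\le\delta/8$.
\end{proof}

The second lower bound shows that no correlation with $x$ can be achieved below $m_*$. It uses the second moment method, as Mondelli and Montanari \cite{MM} do for a fixed noise model. In \eqref{P}, put $m_\dagger=m_*$. In \eqref{B}, put
\[
m_\dagger=\frac{n}{q\theta^2\Lambda'},\qquad
\Lambda'=\begin{cases}1/(1-q),&q\ge1/2,\\1+1/\log(1/q),&q<1/2.\end{cases}
\]
Then $m_\dagger\ge m_*$, because $1/(1-q)\le2/\theta\le\Lambda$ and $1+1/\log2<\zeta(3/2)\le\Lambda$.

\begin{lemma}\label{l:second}
Let $u$ be uniform on $\mathbb S^{n-1}$, $\delta\in(0,1)$ and $m\le(1-\delta)m_\dagger$. Then every estimator $v$ of unit norm satisfies $\E\ip uv^2\le C_\delta n^{-1/2}$.
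\end{lemma}

\begin{proof}
We may assume that $\delta\le1/2$ and that $n$ is large. Since data can be ignored, we may also take $m=\lfloor(1-\delta)m_\dagger\rfloor$. Under a reference law $\P_0$, let $(a_i)$ and $(y_i)$ be independent with their true marginal laws. Let $L_u$ be the density of the data, given $u$, with respect to $\P_0$. Let $u'$ be an independent copy of $u$ and $\rho=\ip u{u'}$. For any event $E$ determined by $(y_i)$, the Cauchy--Schwarz inequality gives
\[
\E[\mathbf 1_E\ip uv^2]\le\E_0\bigl[\mathbf 1_E\|\E_u[L_uuu^\T]\|_F\bigr]
\le\Bigl(\E_{u,u'}\bigl[\rho^2\,\E_0[\mathbf 1_EL_uL_{u'}]\bigr]\Bigr)^{1/2}.
\]
The density of $\rho$ is at most $C\sqrt n(1-\rho^2)^{(n-3)/2}$. Hence it suffices to find $E$ with $\P(E^c)\le C_\delta/n$ and
\begin{equation}\label{eq:sm}
\E_0[\mathbf 1_EL_uL_{u'}]\le(1-\rho^2)^{-(1-\delta/2)n/2}.
\end{equation}

In \eqref{P}, let $E$ be the sure event. We use the polynomial eigenfunctions of the Poisson--Gamma pair, as in \cite{DKS}. For $y\sim\textit{Poisson}(\alpha G^2)$, the operator $\mathcal T\psi=\E[\E[\psi(G)\mid y]\mid G]$ is self-adjoint on $L^2(\varphi)$ and annihilates odd functions. Given $y$, the variable $G^2$ has a Gamma law with shape $y+1/2$ and rate $\alpha+1/2$. So $\mathcal T$ maps $G^{2j}$ to an even polynomial with leading term $\theta^jG^{2j}$. By self-adjointness, the orthonormal Hermite polynomials satisfy $\mathcal T\mathsf h_{2j}=\theta^j\mathsf h_{2j}$. Expanding each likelihood in these polynomials gives
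\[
\E_0[L_uL_{u'}]=\Bigl(\sum_{j\ge0}\rho^j\ip{\mathsf h_j}{\mathcal T\mathsf h_j}\Bigr)^m=(1-\theta\rho^2)^{-m}\le(1-\rho^2)^{-\theta m}.
\]
As $\theta m_*=n/2$, this proves \eqref{eq:sm}.

In \eqref{B}, let $E$ be the event that the numbers of zeros and of ones are each at most $1+\delta/2$ times their means. Both means are at least $cn$, so $\P(E^c)\le C_\delta/n$. Put $\omega=(1-\theta^2\rho^2)^{-1/2}\in[1,1/q]$ and $\sigma=q/(1-q)$. A Gaussian integral gives $\E\exp(-\alpha\ip au^2-\alpha\ip a{u'}^2)=q^2\omega$. If there are $k$ zeros, it follows that
\[
\E_0[L_uL_{u'}\mid(y_i)]=\omega^k\bigl(1+\sigma^2(\omega-1)\bigr)^{m-k}.
\]
If $q\ge1/2$, then $1+\sigma^2(\omega-1)\le\omega^{\sigma^2}$. If $q<1/2$, then $\sigma^2(\omega-1)\le\sigma\log(\omega)/\log(1/q)$, because $(\omega-1)/\log\omega$ is increasing. In both cases,
\[
q\log\omega+(1-q)\log\bigl(1+\sigma^2(\omega-1)\bigr)\le q\Lambda'\log\omega\le-\frac{n}{2m_\dagger}\log(1-\rho^2).
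\]
Multiplying by $(1+\delta/2)m$ proves \eqref{eq:sm}.
\end{proof}

These lemmas combine into the guarantee for arbitrary doses.

\begin{theorem}\label{thm:all}
For all $\delta\in(0,1)$ and $\beta\ge1$ there are $\eta,C>0$ such that the following holds in both models, for all $n\ge2$ and $\alpha>0$.
\begin{enumerate}
\item[(i)] If $m\ge Cm_*$, then for each $x$ with $\|x\|_2^2=\alpha$, with probability at least $1-Cn^{-\beta}$,
\[
\frac{\dist(\hat x,x)^2}{\alpha}\le(1+\delta)\frac n{m\alpha\I}.
\]
\item[(ii)] If $m\ge Cm_*$ and $u$ is uniform on $\mathbb S^{n-1}$, then every estimator has relative error greater than $(1-\delta)n/(m\alpha\I)$ with probability at least $1-Cn^{-1/5}$.
\item[(iii)] If $m\le(1-\delta)m_*$ and $u$ is uniform on $\mathbb S^{n-1}$, then every estimator $v$ of unit norm satisfies $\E\ip uv^2\le Cn^{-1/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (ii) and (iii) follow from Lemmas~\ref{l:vt} and~\ref{l:second}. For (i), fix a small $\eta$ and let $m_0/m_*$ be large. Put $r_0=n/(m_0\I)$, so that $(1+\alpha)r_0/\alpha\le m_*/m_0$. Let $z$ be the output of the first batch. Define $\rho$ and $\varepsilon$ as in Lemma~\ref{l:score}, replacing $x$ by $-x$ if necessary. The following statements hold outside an event of probability $Cn^{-\beta}$.

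In \eqref{B}, or if $\alpha\le1$, Lemma~\ref{l:spec} gives $\alpha(1-\rho^2)\le Cr_0$. In \eqref{P} with $\alpha>1$, we have
\[
1-\rho^2\le C\min\{n/m_0,1/\alpha\}.
\]
For $\alpha\le m_0/n$ this is Lemma~\ref{l:spec}. For larger $\alpha$ it follows from Lemma~\ref{l:ampl}, whose starting condition is supplied by Lemma~\ref{l:spec}. It implies $\sqrt\alpha(1-\rho^2)^{3/2}\le C\sqrt{r_0}$.

In every case, $\rho\ge1/2$, $\varepsilon^2$ is bounded by an absolute constant, and the last term in Lemma~\ref{l:score} is at most $C\sqrt{r_0}$. The batches are independent, so the first scoring step produces a vector within distance $C\sqrt{r_0}$ of $x$. For this vector, $\alpha(1-\rho^2)\le Cr_0$ and $\varepsilon^2\le Cm_*/m_0$. A second application of Lemma~\ref{l:score} gives
\[
\dist(\hat x,x)\le\Bigl(\frac1{(1-C_0\eta)\sqrt{1-2\eta}}+C_{\eta,\beta}\sqrt{\frac{m_*}m}+C_{\eta,\beta}\,n^{-1/4}\Bigr)\sqrt{\frac n{m\I}}.
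\]
Choose first $\eta$, and then lower bounds on $m/m_*$ and $n$, to make the bracket at most $\sqrt{1+\delta}$. Smaller $n$ are covered by enlarging the constant in the probability bound.
\end{proof}

Theorem~\ref{thm:all} leaves open the range in which $m$ is comparable to $m_*$, and we now resolve this range at low dose. In what follows, $n\to\infty$ and $\alpha=\alpha_n\to0$. Then $m_*\sim n/(4\alpha)$ in both models.

The function $\Psi$ decreases strictly from $1$ to $0$, while $\gamma\Psi(\gamma)$ increases from $0$ to $1$. Hence $Q$ is continuous and nondecreasing, it is smooth on $(1/4,\infty)$, and $\gamma(\kappa)\sim4\kappa$ as $\kappa\to\infty$. Jensen's inequality for the density $t^2\varphi(t)$ gives $\Psi(\gamma)>1/(1+3\gamma)$ for $\gamma>0$. Thus $\gamma_0<\gamma(\kappa)$. The increasing map $\gamma\mapsto4\kappa\gamma\Psi(\gamma)$ lies above the identity on $(0,\gamma(\kappa))$, so
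\begin{equation}\label{eq:mono}
\frac{4\kappa-1}{4\kappa+2}=Q_0(\kappa)<Q_1(\kappa)<\cdots,\qquad Q_t(\kappa)\to Q(\kappa)\qquad(\kappa>1/4).
\end{equation}

To follow the iteration \eqref{eq:amp} from its data-dependent start, we use a device of Mondelli and Venkataramanan \cite{MV}: an artificial first phase that approximates the eigenvector.

\begin{lemma}\label{l:amp}
In either model, let $m\alpha/n\to\kappa\in(1/4,\infty)$. For every fixed $t\ge0$, we have $\ip{x^t}x^2/\alpha^2\to Q_t(\kappa)$ in probability.
\end{lemma}

\begin{proof}
Write $u=e_1$ and $\bar A=[S,W]$ as in Lemma~\ref{l:spec}. Since $1-q\sim\alpha$, we have $N/n\to\kappa$ in probability. Let $S_*$ have density $s^2\varphi(s)$. By \eqref{eq:dens}, dominated convergence and Chebyshev's inequality, the empirical law of the entries of $S$ and its second moment converge in probability to those of $S_*$. By passing to subsequences and conditioning, we may treat $N$ and $S$ as deterministic with these limits. By \eqref{eq:gauss}, $\|\bar A\|\le C_\kappa\sqrt n$ with probability tending to one.

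Fix $T\ge2$. For $-T\le t<0$, set $g_t(h)=h/(2\kappa)$, $c_t=1/2$ and $Q_t=Q_0$. Start from $\tilde b^{-T-1}=0$ and a deterministic $z^{-T}\in\R^{n-1}$ with $\|z^{-T}\|_2^2=1-Q_0$. For $t\ge-T$, define
\[
\tilde b^t=g_t\bigl(\sqrt{Q_t}\,S+Wz^t-\tilde b^{t-1}\bigr),\qquad z^{t+1}=\frac{W^\T\tilde b^t}{n-1}-c_tz^t.
\]
Let $(Z_t)$ be a centered Gaussian sequence independent of $S_*$, and put $H_t=\sqrt{Q_t}\,S_*+Z_t$. The covariances are defined recursively by
\[
\E Z_{-T}^2=1-Q_0,\qquad\E Z_{-T}Z_{t+1}=0,\qquad\E Z_{t+1}Z_{t'+1}=\kappa\,\E[g_t(H_t)g_{t'}(H_{t'})].
\]
We apply the state evolution theorem \cite[Theorem 1 and Corollary 2]{BMN} to the matrix $W/\sqrt N$ and the iterates $\sqrt Nz^t$. Its two Lipschitz nonlinearities are the identity and $r\mapsto\frac N{n-1}g_t(\sqrt{Q_t}\,S+r)$. The theorem states that, if $\E Z_t^2>0$ and $c_t=\kappa\E g_t'(H_t)$ for all $t$, then in probability
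\begin{equation}\label{eq:se}
\ip{z^t}{z^{t'}}\to\E Z_tZ_{t'},\qquad
\frac{\ip{\tilde b^t}{\tilde b^{t'}}}n\to\E Z_{t+1}Z_{t'+1},\qquad
\frac{\ip S{\tilde b^t}}n\to\kappa\,\E[S_*g_t(H_t)].
\end{equation}

We verify the conditions by induction. If $\E Z_t^2=1-Q_t$, then $H_t$ has density $(Q_th^2+1-Q_t)\varphi(h)$. Hence $c_t$ has the required value. Moreover,
\begin{align}
\E Z_{t+1}^2&=\kappa\,\E[(Q_tG^2+1-Q_t)g_t(G)^2]=1-Q_{t+1},\notag\\
\kappa\,\E[S_*g_t(H_t)]-c_t\sqrt{Q_t}&=2\kappa\sqrt{Q_t}\,\E[Gg_t(G)]=\sqrt{Q_{t+1}}.\label{eq:mean}
\end{align}
The first equality in \eqref{eq:mean} uses $\E[G^3\psi(G)]=\E[2G\psi(G)+G^2\psi'(G)]$. For $t\ge0$, the last equality in each line follows by inserting $g_t$. For $t<0$, it follows from $1+2Q_0=4\kappa(1-Q_0)$ and $\E G^2=1$.

Put $\tilde v^t=(\sqrt{Q_t},z^t)$. By \eqref{eq:se} and \eqref{eq:mean}, $\|\tilde v^t\|_2\to1$ and
\begin{equation}\label{eq:approx}
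\tilde b^t=g_t(\bar A\tilde v^t-\tilde b^{t-1}),\qquad
\bigl\|\tilde v^{t+1}-\bar A^\T\tilde b^t/n+c_t\tilde v^t\bigr\|_2\to0.
\end{equation}
For $-T<t<0$, we have $\E(Z_{t+1}-Z_t)^2=\E(Z_t-Z_{t-1})^2/(4\kappa)$. Consequently, the limits of $\|\tilde v^0-\tilde v^{-1}\|_2^2$ and $\|\tilde b^{-1}-\tilde b^{-2}\|_2^2/n$ are at most $\epsilon_T^2:=2(4\kappa)^{1-T}$. Insert this into \eqref{eq:approx} with $t=-1$. With probability tending to one,
\[
\Bigl\|\tilde b^{-1}-\frac{\bar A\tilde v^0}{1+2\kappa}\Bigr\|_2\le C_\kappa\epsilon_T\sqrt n,\qquad
\Bigl\|\frac1n\bar A^\T\bar A\tilde v^0-\lambda\tilde v^0\Bigr\|_2\le C_\kappa\epsilon_T,\qquad\lambda:=\frac32(1+2\kappa).
\]
By interlacing and \eqref{eq:gauss}, all eigenvalues of $\bar A^\T\bar A/n$ except the largest are at most $(1+\sqrt\kappa)^2+o(1)$. The gap $\lambda-(1+\sqrt\kappa)^2=2(\sqrt\kappa-1/2)^2$ is positive. So, for a suitable sign of $v^0$,
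\[
\|v^0-\tilde v^0\|_2+\|b^{-1}-\tilde b^{-1}\|_2/\sqrt n\le C_\kappa\epsilon_T.
\]
Each step of \eqref{eq:amp} is odd and Lipschitz in $(v^t,b^{t-1}/\sqrt n)$, with a constant depending only on $\kappa$ and $t$. By \eqref{eq:approx}, $\|v^t-\tilde v^t\|_2\le C_{\kappa,t}\epsilon_T$ with probability tending to one. Since $4\kappa>1$, letting $T\to\infty$ proves the lemma.
\end{proof}

The coefficients in \eqref{eq:amp} are continuous in $\kappa$. The same Lipschitz bound therefore shows that one may run the iteration with $m\alpha/n$ in place of its limit.

The next lemma shows that the iteration recovers the entire second moment matrix of the posterior. Its proof adapts the area argument of Deshpande, Abbe and Montanari \cite{DAM}. We bound the mutual information from both sides in terms of the same algorithm, integrating over the particle budget. The special feature here is that the mean of the next Poisson count is linear in the posterior matrix.

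Consider an infinite sequence of observations from \eqref{P}, with $u$ uniform on $\mathbb S^{n-1}$. For $k>0$, let $\mathcal D_k$ consist of the first $\lfloor kn/\alpha\rfloor$ pairs $(a_i,y_i)$. For $k>1/4$, let $v_{k,t}=x^t/\sqrt\alpha$ be computed from $\mathcal D_k$ with parameter $k$. For $k\le1/4$, put $v_{k,t}=e_1$ and $Q_t(k)=0$. In either case, $\ip u{v_{k,t}}^2\to Q_t(k)$ in probability. Define
\[
M_k=\E[uu^\T\mid\mathcal D_k],\qquad M_{k,t}=Q_t(k)\,v_{k,t}v_{k,t}^\T+(1-Q_t(k))\frac{I_n}n.
\]

\begin{lemma}\label{l:post}
For every $K_0>0$,
\[
\lim_{t\to\infty}\limsup_{n\to\infty}\int_0^{K_0}\E\|M_k-M_{k,t}\|_F^2\,dk=0.
\]
\end{lemma}

\begin{proof}
A positive semidefinite matrix $M$ of trace one defines the probability density $a^\T Ma$ with respect to the standard Gaussian law. Let
\[
D(M,M')=\E_a\Bigl[a^\T Ma\,\log\frac{a^\T Ma}{a^\T M'a}\Bigr]
\]
be the Kullback--Leibler divergence between two such laws. The centered quadratic form $X=a^\T(M-M')a$ satisfies $\E X^2=2\|M-M'\|_F^2$ and $\E X^4\le15(\E X^2)^2$. H\"older's and Pinsker's inequalities therefore give
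\begin{equation}\label{eq:pinsker}
\|M-M'\|_F^2\le C(\E|X|)^2\le CD(M,M').
\end{equation}
As $M_{k,t}$ is a function of $\mathcal D_k$, conditioning on $\mathcal D_k$ gives
\begin{equation}\label{eq:pyth}
\E D(M_k,M_{k,t})=\E D(uu^\T,M_{k,t})-\E D(uu^\T,M_k).
\end{equation}
Fix $K>\max\{K_0,1/4\}$. We integrate both terms on the right over $[0,K]$.

For the first term, define for $p\in[0,1]$
\[
\Phi(p)=\E[G^2\log G^2]-\E[(pG^2+1-p)\log(pG^2+1-p)].
\]
We have $a^\T M_{k,t}a=Q_t(k)\ip a{v_{k,t}}^2+(1-Q_t(k))\|a\|_2^2/n$ and $Q_t(k)\le Q(K)<1$. Hence each moment of $\log(a^\T M_{k,t}a)$ is bounded uniformly in $n$ and $k\le K$. Also, $\|a\|_2^2/n\to1$, and jointly standard Gaussian variables $G,G'$ with squared correlation $p$ satisfy $\E[G'^2\mid G]=pG^2+1-p$. Uniform integrability and dominated convergence now yield
\begin{equation}\label{eq:first}
\int_0^K\E D(uu^\T,M_{k,t})\,dk\to\int_0^K\Phi(Q_t(k))\,dk.
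\end{equation}

For the second term, apply the chain rule to the mutual information $\mathrm{MI}(u;\mathcal D_K)$. The observation $(a,y)$ following $\mathcal D_k$ contributes $\mathrm{MI}(u;y\mid a,\mathcal D_k)$. This is at most the expected divergence between the law of $y$ given $(u,a)$ and any law depending only on $(a,\mathcal D_k)$. For the law $\textit{Poisson}(\alpha\,a^\T M_ka)$, that expectation equals
\[
\alpha\,\E\Bigl[\ip au^2\log\frac{\ip au^2}{a^\T M_ka}-\ip au^2+a^\T M_ka\Bigr]=\alpha\,\E D(uu^\T,M_k).
\]
Each observation corresponds to an interval of values of $k$ of length $\alpha/n$. Thus
\[
\mathrm{MI}(u;\mathcal D_K)\le n\int_0^K\E D(uu^\T,M_k)\,dk.
\]
On the other hand, let $0<p<Q_t(K)$. The event $\{\ip u{v_{K,t}}^2\ge p\}$ has probability tending to one. If $u$ were independent of the data, its probability would be $(1-p)^{n/2+o(n)}$. The data processing inequality for this event gives $\mathrm{MI}(u;\mathcal D_K)\ge-\frac n2\log(1-p)-o(n)$. Therefore
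\begin{equation}\label{eq:secondterm}
\liminf_{n\to\infty}\int_0^K\E D(uu^\T,M_k)\,dk\ge-\frac12\log(1-Q_t(K)).
\end{equation}
Combining \eqref{eq:pyth}--\eqref{eq:secondterm} with \eqref{eq:mono}, we obtain
\begin{equation}\label{eq:area}
\limsup_{t\to\infty}\limsup_{n\to\infty}\int_0^K\E D(M_k,M_{k,t})\,dk\le\int_0^K\Phi(Q(k))\,dk+\frac12\log(1-Q(K)).
\end{equation}

It remains to evaluate the right-hand side. For $p\in(0,1)$ and $\gamma=p/(1-p)$, Gaussian integration by parts gives
\[
\Phi'(p)=-\E[(G^2-1)\log(pG^2+1-p)]=-2\gamma\Psi(\gamma)\in[-2,0].
\]
Since $\Phi(1)=0$, this implies $\Phi(p)\le2(1-p)$. By \eqref{eq:fixed}, it also implies $k\Phi'(Q(k))=-\gamma(k)/2$ for $k>1/4$. Hence the continuous function
\[
k\mapsto k\Phi(Q(k))-\tfrac12\log(1-Q(k))-\tfrac12Q(k)
\]
has derivative $\Phi(Q(k))$ for $k\ne1/4$, and it vanishes at $0$. So the right-hand side of \eqref{eq:area} equals
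\[
K\Phi(Q(K))-\frac{Q(K)}2\le\frac{2K}{1+\gamma(K)}-\frac{Q(K)}2.
\]
This bound tends to $0$ as $K\to\infty$, because $\gamma(K)\sim4K$. As $D\ge0$, we may restrict the integral on the left of \eqref{eq:area} to $[0,K_0]$ before letting $K\to\infty$. The lemma then follows from \eqref{eq:pinsker}.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:low}
In either model, let $n\to\infty$, $\alpha\to0$ and $m\alpha/n\to\kappa\in(0,\infty)$. Let $Q$ be given by \eqref{eq:curve} and \eqref{eq:fixed}.
\begin{enumerate}
\item[(i)] If $\kappa>1/4$, then for every fixed $t\ge0$ and every sequence of objects with $\|x\|_2^2=\alpha$,
\[
\frac{\dist(x^t,x)^2}\alpha\to2-2\sqrt{Q_t(\kappa)}\qquad\text{in probability.}
\]
As $t\to\infty$, these limits decrease strictly to $2-2\sqrt{Q(\kappa)}$.
\item[(ii)] If $u$ is uniform on $\mathbb S^{n-1}$, then for every $\delta>0$ and every sequence of estimators $z$ with $\|z\|_2^2=\alpha$,
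\[
\P\Bigl(\frac{\dist(z,x)^2}\alpha\le2-2\sqrt{Q(\kappa)}-\delta\Bigr)\to0.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For $z=\sqrt\alpha\,v$ with $\|v\|_2=1$, the relative error is $2-2|\ip uv|$. Part (i) thus follows from Lemma~\ref{l:amp} and \eqref{eq:mono}.

For (ii), it suffices to consider \eqref{P}, since replacing $y_i$ by $\min\{y_i,1\}$ produces \eqref{B}. Put $\epsilon=\delta/6$, and choose $\kappa<\kappa_1<\kappa_2$ with $\sqrt{Q(\kappa_2)}\le\sqrt{Q(\kappa)}+\epsilon$. For large $n$ and all $k\in[\kappa_1,\kappa_2]$, the vector $v$ is a function of $\mathcal D_k$ and of independent randomness. Let $v'$ be its component orthogonal to $v_{k,t}$. Then $|\ip uv|\le|\ip u{v_{k,t}}|+|\ip u{v'}|$ and
\[
\E\ip u{v'}^2=\E\ip{v'}{M_kv'}\le\frac1n+\E\|M_k-M_{k,t}\|_F.
\]
By Markov's inequality,
\[
\P\bigl(|\ip uv|\ge\sqrt{Q(\kappa)}+3\epsilon\bigr)
\le\P\bigl(|\ip u{v_{k,t}}|\ge\sqrt{Q(\kappa)}+2\epsilon\bigr)+\frac{n^{-1}+\E\|M_k-M_{k,t}\|_F}{\epsilon^2}.
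\]
Average this over $k\in[\kappa_1,\kappa_2]$. Since $Q_t(k)\le Q(\kappa_2)$, the average of the first term on the right tends to zero as $n\to\infty$. By Lemma~\ref{l:post}, the average of the second term vanishes when $n\to\infty$ and then $t\to\infty$. The left-hand side depends on neither $k$ nor $t$, which proves (ii).
\end{proof}

\begin{remark}
At low dose, a non-vanishing correlation with the object is achievable exactly when $\kappa>1/4$, and a binary detector is asymptotically as good as a counting detector. In \eqref{B}, the estimator of \cite{DKRS} is $x^0$, whose squared correlation tends to $(4\kappa-1)/(4\kappa+2)$ for $\kappa>1/4$. With one particle per unknown this is $1/2$, whereas $Q(1)\approx0.63$. As $\kappa\to\infty$, its limiting relative error is asymptotic to $3/(4\kappa)$, and the optimal one to $1/(4\kappa)$. At high accuracy, the iteration \eqref{eq:amp} therefore needs one third of the radiation.
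\end{remark}

Finally, the Bernoulli bound in \eqref{eq:old} is smallest at $\alpha=1$, but the optimal error behaves differently. The quantity $\alpha\I$ is increasing and is asymptotic to $\zeta(3/2)\sqrt{2\alpha}$ as $\alpha\to\infty$. By Theorem~\ref{thm:all}, the relative error keeps decreasing until $\alpha$ is of order $(m/n)^2$, where it is of order $(n/m)^2$. Up to logarithms, this matches the rate of Chen and Yuan \cite{CY} for deterministic one-bit measurements.

Saturation then sets in abruptly. Let $n,\alpha\to\infty$ with $mq/n\to k$, so that about $kn$ pixels stay dark. If $k<1$, Lemma~\ref{l:second} excludes any correlation, since $m_\dagger q/n\to1$. If $1<k<\infty$, then \eqref{eq:gauss} gives $\lambda_{\min}(W^\T W)\ge c_kn$, while $\|S\|_2^2\le2q^2N=o(n)$, with probability tending to one. By \eqref{eq:eig}, the spectral step alone then has relative error $O(1/\alpha)$.

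\end{document}
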